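# Online Metric Learning from Search Feedback: Optimal Trade-offs among Regret, Rank and Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms that provably learn a general Mahalanobis metric typically maintain a $d\times d$ matrix. Low-rank methods are cheaper but non-convex, and random projection presumes that the data do not depend on the projection. In a search system they do, because constraints come from the results that the current metric retrieves. We determine what can be learned in this closed loop.

Consider convex 1-Lipschitz losses and pairs of points at distance at most 1. An adversary sees the learner's entire state, chooses each loss freely, and has at most $H$ nats of choice over each pair. For pairs from a fixed set of $n$ points, $H\le 2\log n$. We give an algorithm that stores only a positive semidefinite metric of rank at most $2k$ and uses $O(dk)$ operations per constraint. Over $T$ rounds, its expected regret against the best matrix $0\preceq A\preceq I$ in hindsight, of any rank, is
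$$O\Big(\sqrt{dT}+T\sqrt{(1+H)/k}\Big).$$
For $k\le d/512$, this bound, capped at $T$, is optimal up to a constant factor among rank-$k$ learners. The same lower bound holds for every learner with $dk$ bits of memory, and a variant of our algorithm meets it up to a logarithmic factor in memory.

## 1 Introduction

A retrieval system can improve its distance function by watching its users. Jain, Kulis, Dhillon and Grauman [1] proposed such a system, in which an online metric learner, LEGO, runs alongside a similarity search structure. The search structure needs only a few random projections of the learned metric. The learner, however, keeps the whole matrix and spends $\Theta(d^2)$ time on each constraint.

Can the system keep only the projections, and learn them directly? There are two obstacles. The first is non-convexity. The second is feedback: users click on what the system shows them, so the constraints concentrate on the errors of the particular projections in use. Even when the pairs are fixed in advance, the gradient of a nonlinear loss depends on those projections. Arguments that treat the learner's randomness as independent of its input therefore do not apply.

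We show that both obstacles can be overcome, and we find the exact cost. Suppose that pairs are at distance at most 1, losses are convex and 1-Lipschitz, and the comparison class is $\{0\preceq A\preceq I\}$. Let $H$ measure the adversary's freedom in choosing each pair (Section 2.1). For $1\le k\le d/512$, the minimax expected regret of learners that use rank-$k$ metrics is
$$\Theta\Big(\min\Big\{T,\ \sqrt{dT}+T\sqrt{\tfrac{1+H}{k}}\Big\}\Big). \tag{1.1}$$
The upper bound takes $O(k)$ operations per nonzero coordinate of the difference between the two points. The lower bound allows unlimited computation. In particular, on a fixed set of $n$ points, rank $O(\epsilon^{-2}\log n)$ gives average regret $\epsilon$ after $O(d/\epsilon^2)$ constraints, however those constraints are selected. A full-matrix learner needs the same order of constraints.

The algorithm is noisy gradient descent on a thin complex factor of the metric, with each column's step size rotated by a different angle. The analysis compares two quantities. If some metric does much better than the learner, then the product of the learner's updates expands volume, as measured by a LogDet potential. The columns can then remain short only if the adversary steers them away from the expanding directions. Steering $k$ independent columns takes $k$ times as much information as steering one, and the adversary supplies only $O(1+H)$ nats per round.

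### 1.1 Related Work

POLA [2], online ITML [3], LEGO [1] and matrix exponentiated gradient [4] have worst-case loss bounds and store full matrices. Low-rank and identity-plus-low-rank methods [5, 6] reduce the cost, but either restrict the comparison class or give no global regret bound. Freezing one factor of $A=WS^\top$ makes the problem convex, but the resulting form is generally indefinite and gives no distance to index.

The closest work concerns online PCA. Carmon et al. [7] play rank-one sketches of matrix multiplicative weights. They need access to the accumulated gains, and each gain must be conditionally independent of the current sketch. Garber [8] asked whether non-convex gradient ascent can minimize regret. Two recent papers show that Oja's algorithm can have linear regret with a fixed step size [9], but has nearly optimal regret with a random one [10]. The positive result is for linear gains that are fixed in advance. Our losses are nonlinear, and our adversary sees the learner's state.

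That adversary is *white-box* in the sense of [11]. Generic methods for making sketches robust [12, 13] keep the state secret and pay a factor polynomial in the number of output changes. The quantity $\epsilon^{-2}\log n$ is familiar from the compression of a known metric [14]. We show that it also suffices for learning an unknown one.

Our proof uses three earlier ideas. Complex exponents were used to compare sums and ordered products of matrices by Sutter, Berta and Tomamichel [15], with an extension to minors in [16]. Lemma 2.2 is an inequality of that type, based on Carleman's classical formula for a half-disc. The principle that stabilizing an expanding system takes information is the data-rate theorem of control theory [17]. The use of relative entropy to limit adaptive selection follows [18].

## 2 Online Metric Learning at Low Rank

We first define the model and the algorithm, and then bound the regret.

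### 2.1 Formulation and Algorithm

Write $d_A(u,v)=(u-v)^\top A(u-v)$ and $\mathcal A=\{A\in\mathbb R^{d\times d}:0\preceq A\preceq I\}$. Logarithms are natural unless a base is shown.

In round $t$ the learner holds a matrix $A_t\succeq0$. The adversary sees the whole past, including the learner's state and all coins tossed so far. It produces a difference vector $z_t=u_t-v_t$ with $\|z_t\|\le1$, and then a convex 1-Lipschitz loss $\ell_t:[0,\infty)\to\mathbb R$. The learner predicts $\hat y_t=z_t^\top A_tz_t$. After each round the adversary may end the game, so the number of rounds $T\ge1$ is a bounded random variable. Put
$$L=\sum_{t=1}^T\ell_t(\hat y_t),\qquad L_A=\sum_{t=1}^T\ell_t(z_t^\top Az_t).$$
The regret is $L-\min_{A\in\mathcal A}L_A$.

The adversary is **$H$-adaptive** if there are distributions $\pi_1,\pi_2,\dots$, fixed before the game, such that the conditional law of $z_t$ given the past always has relative entropy at most $H$ from $\pi_t$. The learner does not know the $\pi_t$. The definition places no restriction on how the losses are chosen. For example:

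- Pairs fixed in advance, or drawn independently, give $H=0$.
- Arbitrary choices of pairs among $n$ fixed points give $H=2\log n$.
- Draws from any density bounded by $1/\sigma$, relative to a fixed distribution, give $H=\log(1/\sigma)$.

We may assume $\|z_t\|=1$. Otherwise, normalize $z_t$ (replacing $0$ by a fixed unit vector) and use the loss $x\mapsto\ell_t(\|z_t\|^2x)$. This preserves $L$ and $L_A$, and increases neither $H$ nor the magnitudes of the derivatives. We write $\ell_t'$ for the right derivative.

The algorithm has parameters
$$0<\alpha<1,\qquad 0<\eta\le1/40,\qquad k\ge10/\eta. \tag{2.1}$$
For $j=1,\dots,k$ set
$$\theta_j=\frac{\pi(j-1/2)}k-\frac\pi2,\qquad c_j=\cos\theta_j,\qquad \rho=\frac4\pi\sin\frac\pi{2k}.$$
Let $\mathcal{CN}(0,\Sigma)$ denote the circular complex Gaussian with covariance $\Sigma$. The state consists of $k$ vectors $w_{t,j}\in\mathbb C^d$, initially independent with law $\mathcal{CN}(0,\alpha I)$. They define the metric
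$$A_t=\rho\sum_jc_j^2\operatorname{Re}(w_{t,j}w_{t,j}^*),\qquad\text{so that}\qquad \hat y_t=\rho\sum_jc_j^2|z_t^\top w_{t,j}|^2 .$$
This is the squared Euclidean distance after a linear map to $\mathbb C^k=\mathbb R^{2k}$. The matrix $A_t$ is never formed. Each update has three steps.

1. Set $g_t=\ell_t'(\hat y_t)$ if $\hat y_t\le2$, and $g_t=2$ otherwise.
2. Round $\eta g_t$ at random, without bias, to a neighboring multiple $h_t$ of $1/\sqrt k$.
3. With fresh independent $\xi_{t,j}\sim\mathcal{CN}(0,1)$, set
$$w_{t+1,j}=w_{t,j}+\Big[\big(\exp(-h_te^{i\theta_j})-1\big)\,z_t^\top w_{t,j}+\frac{\xi_{t,j}}{kc_j}\Big]z_t. \tag{2.2}$$

Apart from the noise, (2.2) multiplies $w_{t,j}$ by $\exp(-e^{i\theta_j}h_tz_tz_t^\top)$. At angle zero this is, to first order, an ordinary gradient step on the factor. We call the algorithm FAN, after its fan of step sizes. A round costs $O(k)$ operations per nonzero entry of $z_t$.

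By (2.1) we have $k\ge400$, so $|h_t|\le1/10$ and $k\rho\ge1.99$. Conditionally on everything before the rounding,
$$\mathbb Eh_t=\eta g_t,\qquad \mathbb E|h_t|=\eta|g_t|,\qquad \operatorname{Var}h_t\le\frac1{4k}. \tag{2.3}$$

### 2.2 Analysis

For $A\in\mathcal A$ with eigenvalues $a_1,\dots,a_d$, define
$$D_\alpha(A)=\sum_{m=1}^d\Big[a_m\log\frac{a_m}\alpha+(1-a_m)\log\frac{1-a_m}{1-\alpha}\Big].$$
Pinsker's inequality gives $D_\alpha(A)\ge2\|A-\alpha I\|_F^2$.

We use two potentials. The first is the energy of the state,
$$\Phi_t=\rho\sum_jc_j\|w_{t,j}\|^2 .$$
The second depends only on the sequence $(z_t,h_t)$. For $\zeta\in\mathbb C$ let
$$M(\zeta)=\exp(-\zeta h_Tz_Tz_T^\top)\cdots\exp(-\zeta h_1z_1z_1^\top),$$
and put
$$F(\theta)=\log\det\big((1-\alpha)I+\alpha M(e^{i\theta})^*M(e^{i\theta})\big),\qquad \Psi=\frac2\pi\int_{-\pi/2}^{\pi/2}F(\theta)\cos\theta\,d\theta .$$
Since $T$ and the $h_t$ are bounded, these quantities are integrable. The next three lemmas relate $\Phi$ to the learner, $\Psi$ to the comparison metric, and $\Psi$ to $\Phi$.

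**Lemma 2.1.**
$$\mathbb E[\Phi_{T+1}-\Phi_1]\le\mathbb E\sum_{t=1}^T\Big[(-2h_t+2.2h_t^2)\hat y_t+\frac2k\Big].$$

*Proof.* Only the component of $w_{t,j}$ along $z_t$ changes. Averaging over $\xi_{t,j}$, the squared norm increases by
$$(e^{-2h_tc_j}-1)|z_t^\top w_{t,j}|^2+(kc_j)^{-2}.$$
For $|x|\le1/5$ we have $e^{-x}-1\le-x+0.55x^2$. Hence $e^{-2h_tc_j}-1\le c_j(-2h_t+2.2h_t^2)$. Multiply by $\rho c_j$ and sum over $j$. Since $c_j\ge\sin(\pi/2k)=\pi\rho/4$, the noise contributes at most $4/(\pi k)$. Finally, sum over $t$, noting that the event $\{t\le T\}$ is determined before round $t$. □

**Lemma 2.2.** *For every sequence $(z_t,h_t)$ and every $A\in\mathcal A$,*
$$\Psi\ge-2\sum_{t=1}^Th_t\,z_t^\top Az_t-\frac4\pi D_\alpha(A).$$

*Proof.* Let $p$ be an entire function with $p(0)=1$ and $|p|\le1$ on the imaginary axis. We first show that
$$\operatorname{Re}p'(0)\le\frac2\pi\int_{-\pi/2}^{\pi/2}\log|p(e^{i\theta})|\cos\theta\,d\theta. \tag{2.4}$$
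For $R>0$, define $f(\theta)=\max\{\log|p(e^{i\theta})|,-R\}$ on the open right semicircle, and extend it by $f(\pi-\theta)=-f(\theta)$. Its Poisson integral $U$ is bounded and vanishes on the imaginary diameter.

On the right half-disc, $\log|p|-U$ is subharmonic and bounded above. Its upper limit is at most zero at every boundary point except possibly $\pm i$. The extended maximum principle therefore gives $\log|p|\le U$ there. Both functions vanish at $0$, so
$$\operatorname{Re}p'(0)\le\partial_xU(0)=\frac2\pi\int_{-\pi/2}^{\pi/2}f(\theta)\cos\theta\,d\theta.$$
Letting $R\to\infty$ proves (2.4).

Now work in a real orthonormal eigenbasis of $A$. For $S\subseteq\{1,\dots,d\}$, let $p_S(\zeta)$ be the principal minor of $M(\zeta)$ on $S$, with $p_\emptyset=1$. The matrix $M(\zeta)$ is unitary for imaginary $\zeta$, and $M(0)=I$. Thus (2.4) applies to $p_S$, and
$$p_S'(0)=-\sum_th_t\sum_{m\in S}z_{t,m}^2.$$
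Expanding the determinant in principal minors and using the Cauchy–Binet formula,
$$e^{F(\theta)}\ge\sum_S\alpha^{|S|}(1-\alpha)^{d-|S|}\,|p_S(e^{i\theta})|^2 .$$
Let $S$ contain each index $m$ independently with probability $a_m$. By Jensen's inequality,
$$F(\theta)\ge\mathbb E_S\log|p_S(e^{i\theta})|^2-D_\alpha(A).$$
Integrate against $\frac2\pi\cos\theta\,d\theta$, which has mass $4/\pi$. The lemma follows from (2.4) and the identity $\mathbb E_S\,p_S'(0)=-\sum_th_tz_t^\top Az_t$. □

Two difficulties remain. The matrix $M$ depends on the vectors to which it is applied. Also, $\Psi$ involves all angles, whereas the algorithm uses only $k$ angles, which the adversary knows. One change of measure handles both.

**Lemma 2.3.** *Against every $H$-adaptive adversary,*
$$\mathbb E\Psi\le\mathbb E[\Phi_{T+1}-\Phi_1]+\mathbb E\sum_{t=1}^T\Big[1.1h_t^2\hat y_t+\frac2k\big(H+2+\sqrt k\,|h_t|\big)\Big].$$

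*Proof.* The *record* of a game lists the initial state and then, for each round, $z_t$, $h_t$, the new state and the decision whether to stop. Let $P$ be its law.

Fix $|\varphi|\le\pi/2k$ and put $\theta_j'=\theta_j+\varphi$. Define a second law $Q$ on records, with the same law for the initial state. Under $Q$:

- $z_t$ has law $\pi_t$;
- $h_t=m/\sqrt k$ with probability $2^{-|m|}/3$, for each $m\in\mathbb Z$;
- the game stops after each round with probability $1/2$;
- these choices are independent of each other and of all the Gaussian variables;
- the state follows (2.2), with $\theta_j'$ in place of $\theta_j$ in the exponential and with the noise unchanged.

*Step 1: an exponential moment under $Q$.* Condition on $T$ and on all $(z_t,h_t)$. The $k$ trajectories are then independent, and
$$w_{T+1,j}=M_jw_{1,j}+n_j,\qquad M_j=M(e^{i\theta_j'}),$$
where $n_j$ is independent of $w_{1,j}$. Put
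$$V_j=F(\theta_j')-\|w_{T+1,j}\|^2+\|w_{1,j}\|^2.$$
For any fixed $n\in\mathbb C^d$, completing the square gives
$$\frac1{(\pi\alpha)^d}\int_{\mathbb C^d}e^{-\|M_jw+n\|^2-(1/\alpha-1)\|w\|^2}\,dw\le\frac{\alpha^{-d}}{\det\big(M_j^*M_j+(1/\alpha-1)I\big)}=e^{-F(\theta_j')}.$$
The inequality holds because the quadratic being subtracted has a nonnegative minimum. So $e^{V_j}$ has conditional mean at most 1.

Since $0\le\cos\theta_j'\le1$, Jensen's inequality and conditional independence give $\mathbb E_Q\exp(\sum_jV_j\cos\theta_j')\le1$. The Donsker–Varadhan inequality, $\mathbb E_PV\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^V$, now yields
$$\mathbb E_P\sum_jV_j\cos\theta_j'\le \mathrm{KL}(P\|Q). \tag{2.5}$$

*Step 2: the relative entropy.* We apply the chain rule to the record. The vector $z_t$ contributes at most $H$. Conditioning on the record, rather than on the whole past, preserves this bound by convexity. The step $h_t$ and the stopping decision contribute at most their expected code length under $Q$, which is the expectation of
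$$\log6+\sqrt k\,|h_t|\log2.$$

Given the preceding record, $w_{t+1,j}$ is Gaussian on the same complex line under both laws, with the same variance $(kc_j)^{-2}$. It contributes
$$k^2c_j^2\,\big|\exp(-h_te^{i\theta_j})-\exp(-h_te^{i\theta_j'})\big|^2\,|z_t^\top w_{t,j}|^2\le e^{1/5}k^2\varphi^2h_t^2\,c_j^2|z_t^\top w_{t,j}|^2,$$
since $|h_t|\le1/10$ under $P$. Summing over $j$ and $t$,
$$\mathrm{KL}(P\|Q)\le\mathbb E_P\sum_{t=1}^T\Big[H+2+\sqrt k\,|h_t|+\frac{e^{1/5}k^2\varphi^2}\rho h_t^2\hat y_t\Big]. \tag{2.6}$$

*Step 3: averaging over the angle.* Integrate (2.5) and (2.6) against $\frac2\pi d\varphi$ on $[-\pi/2k,\pi/2k]$. This measure has mass $2/k$. The arcs swept by the $\theta_j'$ tile $[-\pi/2,\pi/2]$, and $\frac2\pi\int\cos\theta_j'\,d\varphi=\rho c_j$. So the left side of (2.5) integrates to $\mathbb E_P[\Psi-\Phi_{T+1}+\Phi_1]$. The coefficient of $h_t^2\hat y_t$ integrates to $e^{1/5}\pi^2/(6k\rho)\le1.01$. □

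**Theorem 2.4.** *Under (2.1), against every $H$-adaptive adversary, FAN satisfies*
$$\mathbb E\max_{A\in\mathcal A}\Big[L-L_A-\frac{D_\alpha(A)}\eta\Big]\le5\eta\,\mathbb E\sum_{t=1}^T\ell_t'(\hat y_t)^2+\frac{(5+H)\,\mathbb ET}{\eta k}.$$

*Proof.* Combine the three lemmas, apply (2.3), and divide by $2\eta$. With
$$e_t=\Big(2\eta g_t^2+\frac1{2\eta k}\Big)\hat y_t+\frac{|g_t|}{\sqrt k},$$
we obtain
$$\mathbb E\max_A\Big[\sum_t\Big(g_t\hat y_t-\frac{h_t}\eta z_t^\top Az_t\Big)-\frac{2D_\alpha(A)}{\pi\eta}\Big]\le\mathbb E\sum_t\Big[e_t+\frac{3+H}{\eta k}\Big]. \tag{2.7}$$

Next we remove the rounding. The martingale sum $X=\sum_t(h_t/\eta-g_t)z_tz_t^\top$ satisfies $\mathbb EX=0$ and $\mathbb E\|X\|_F^2\le\mathbb ET/(4\eta^2k)$. By Pinsker's inequality, for all $A\in\mathcal A$,
$$\operatorname{tr}(XA)-\frac{D_\alpha(A)}{3\eta}\le\alpha\operatorname{tr}X+\frac{3\eta}8\|X\|_F^2 .$$
The right side has expectation at most $\mathbb ET/(2\eta k)$. Adding this to (2.7), and using $2/\pi+1/3\le1$, gives
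$$\mathbb E\max_A\Big[\sum_tg_t(\hat y_t-z_t^\top Az_t)-\frac{D_\alpha(A)}\eta\Big]\le\mathbb E\sum_t\Big[e_t+\frac{3.5+H}{\eta k}\Big]. \tag{2.8}$$

Finally, let $y=z_t^\top Az_t\in[0,1]$. If $\hat y_t\le2$, then $g_t=\ell_t'(\hat y_t)$. Convexity and the AM–GM inequality give
$$\ell_t(\hat y_t)-\ell_t(y)\le g_t(\hat y_t-y),\qquad e_t\le4.5\,\eta g_t^2+\frac{1.5}{\eta k}.$$
If $\hat y_t>2$, then $g_t=2$. The Lipschitz condition and (2.1) give
$$\ell_t(\hat y_t)-\ell_t(y)\le\hat y_t-y\le g_t(\hat y_t-y)-\frac{\hat y_t}2,\qquad e_t\le\frac{\hat y_t}4+\frac1{10}\le\frac{\hat y_t}2.$$
Substituting these bounds in (2.8) proves the theorem. □

The maximum is inside the expectation, so the comparison metric may depend on the learner's own coins. The dimension enters only through $D_\alpha$.

**Corollary 2.5.** *Fix $T$, $H$, $k\ge1$ and $1\le r\le d$. Either FAN with suitable parameters, or the zero metric, has expected regret*
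$$O\Big(\min\Big\{T,\ \sqrt{Tr\log(2ed/r)}+T\sqrt{(1+H)/k}\Big\}\Big)$$
*against $\{A\in\mathcal A:\operatorname{tr}A\le r\}$, for every $H$-adaptive adversary. The case $r=d$ covers all of $\mathcal A$.*

*Proof.* Take $\alpha=r/2d$. On this class, $D_\alpha(A)\le r\log(1/\alpha)+2\alpha d=\Delta$, where $\Delta=r\log(2ed/r)$. Put
$$\eta^2=\frac{\Delta}{5T}+\frac{5+H}{5k}.$$
If $\eta\le1/40$, then $\eta k\ge1/\eta\ge40$, and Theorem 2.4 bounds the expected regret by $10\eta T\le T$. Otherwise the zero metric has regret at most $T\le40\eta T$. □

The setting of [1] has targets $y_t\in[0,1]$ and the squared loss. Let $\psi(s)=s^2/2$ for $|s|\le1$ and $\psi(s)=|s|-1/2$ otherwise, and take $\ell_t(x)=\psi(x-y_t)$. Then $L_A$ is exactly the squared loss of $A$, and $L$ is at least the squared loss of the clipped predictions $\min\{\hat y_t,1\}$. Since $(\psi')^2\le2\psi$, Theorem 2.4 gives the following.

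**Corollary 2.6.** *For these losses and fixed $T$, under the assumptions of Theorem 2.4,*
$$(1-10\eta)\,\mathbb EL\le\mathbb E\min_{A\in\mathcal A}\Big[L_A+\frac{D_\alpha(A)}\eta\Big]+\frac{(5+H)T}{\eta k}.$$

This has the form of LEGO's bound, with a different divergence and one extra term. For constant $\eta$, Section 4 shows that a term of that order is unavoidable at low rank.

### 2.3 Finite Precision

To compare FAN with a memory lower bound, we must count bits rather than real numbers.

**Proposition 2.7.** *The bound of Corollary 2.5 is attained by a learner that keeps $O(dk\log(2dkT))$ bits between rounds.*

*Proof.* Let $\tau^2=1/(2dk)$ and $\delta=1/(25dk)$. Draw $\tilde w_{1,j}$ from $\mathcal{CN}(0,\alpha I)$. Let $\tilde w_{t+1,j}$ be the right side of (2.2) plus independent $\mathcal{CN}(0,\tau^2I)$ noise. The learner stores and predicts with $w_{t,j}$, obtained by rounding the real and imaginary parts of $\tilde w_{t,j}$ toward zero to multiples of $\delta$.

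Define $\Phi_t$ and the record in terms of $\tilde w$. Under $Q$, include the extra noise and omit the rounding. We check that the lemmas still hold.

In Lemma 2.1, rounding does not increase norms, and the noise contributes at most $\frac4\pi(1/k+d\tau^2)\le2/k$. Lemma 2.2 is unaffected.

In Step 2 of Lemma 2.3, the two Gaussians have the common covariance $(kc_j)^{-2}z_tz_t^\top+\tau^2I$. Their means differ by the previous vector plus a vector of squared norm at most $2e^{1/5}d\delta^2$. Use $\|x+y\|^2\le1.05\|x\|^2+21\|y\|^2$ in the inverse covariance norm. The coefficient $1.01$ grows to less than $1.1$. The additional cost per round is at most
$$42e^{1/5}kd\delta^2/\tau^2<0.2<2-\log6.$$
So Lemma 2.3, and hence Theorem 2.4, hold as stated.

It remains to prevent overflow. The conditional increment of $\Phi_t$ is at most $(-2h_t+2.2h_t^2)\hat y_t+2/k\le1$, because $h_t\ge0$ whenever $\hat y_t>2$. Also $\mathbb E\Phi_1\le2d$. By the maximal inequality for nonnegative supermartingales, $\Phi_t$ exceeds $T(2d+T)$ during the game with probability at most $1/T$.

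If that happens, the learner switches to the zero metric, which costs at most 1 in expectation. Theorem 2.4 applies to the game stopped at the switch, padded with one zero-loss round if it is empty. Before the switch, $\rho c_j\ge k^{-2}$ bounds every stored entry by $k\sqrt{T(2d+T)}$. Each entry therefore takes $O(\log(2dkT))$ bits. □

## 3 Similarity Search with Feedback

We now apply Theorem 2.4 to a system that learns only from objections to its own results.

Suppose that all queries and database items lie in a fixed set of $n$ points of diameter at most 1. The users judge similarity by a fixed unknown $A^*\in\mathcal A$. Fix $0<\gamma\le1$.

Given a query $q$, the system returns an item $\hat x$ whose value $d_{A_t}(q,\hat x)$ is within $\gamma/2$ of the minimum over the database. Any Euclidean search structure in $\mathbb R^{2k}$ with this accuracy may be used. The user may then make a *correction*, by naming an item $x$ with
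$$d_{A^*}(q,x)\le d_{A^*}(q,\hat x)-\gamma.$$
Queries and corrections may depend arbitrarily on the state of the system.

On a correction the system tosses a fair coin. On heads it gives FAN the vector $q-x$ and the loss $s\mapsto s$. On tails it gives FAN the vector $q-\hat x$ and the loss $s\mapsto-s$. At all other times the metric is unchanged.

**Theorem 3.1.** *Let $\eta=\gamma/80$ and $k=\lceil1280(5+2\log n)/\gamma^2\rceil$. Over any number of queries, the expected number of corrections is at most*
$$640\,D_\alpha(A^*)/\gamma^2+1.$$
*For $\alpha=1/2$ this is $O(d/\gamma^2)$.*

*Proof.* By monotone convergence, it suffices to treat a bounded number of queries. Let $N$ be the number of corrections. Regard each correction as one round, and append a final round with zero loss, so that $T=N+1$. All difference vectors lie in a fixed set of size at most $n^2$, so we may take $H=2\log n$.

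Conditionally on everything before the coin toss, a correction contributes to $L-L_{A^*}$ an expected amount
$$\tfrac12\big[d_{A_t}(q,x)-d_{A_t}(q,\hat x)\big]+\tfrac12\big[d_{A^*}(q,\hat x)-d_{A^*}(q,x)\big]\ge\frac\gamma4.$$
Theorem 2.4 therefore gives
$$\frac\gamma4\,\mathbb EN\le\frac{80D_\alpha(A^*)}\gamma+\frac\gamma{16}\,\mathbb EN+\frac\gamma{16}(\mathbb EN+1).$$
Rearranging proves the claim. □

The learner uses $O(d\gamma^{-2}\log n)$ memory words and the same order of operations per correction. Since (2.2) moves every column along the same vector, all database embeddings can be refreshed in $O(nd+nk)$ operations. This refresh and any rebuilding of the index occur only at corrections. We do not claim that an individual refresh is sublinear in $n$.

## 4 Lower Bounds

We consider two kinds of learner. A *rank-$k$ learner* predicts with a symmetric matrix $A_t$ of rank at most $k$, chosen before $z_t$ is drawn, and has unlimited memory. A *$B$-bit learner* is in one of $2^B$ states between rounds. Its predictions and transitions are arbitrary randomized functions of its state, the round number and its current input, and need not come from a metric. It predicts after seeing $z_t$ and before seeing the loss.

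**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $1\le k\le d/512$, $H\ge0$ and $T\ge1$. For every rank-$k$ learner, and for every $dk$-bit learner, there are a fixed $A^*\in\mathcal A$ and an $H$-adaptive adversary with losses $\ell_t(x)=|x-z_t^\top A^*z_t|$ such that*
$$\mathbb EL\ge c\,T\min\Big\{1,\sqrt{(1+H)/k}\Big\}.$$

*Proof.* Let $b$ be the power of two in $[128k,256k)$. Let $m$ be the largest power of two not exceeding $\min\{b,1+H\}$. Form $N=\lfloor d/2b\rfloor\ge1$ disjoint blocks of $2b$ coordinates.

*The target.* On each block, independently, put
$$A^*=\frac12I+\frac1{16\sqrt b}\begin{pmatrix}0&S\\S^\top&0\end{pmatrix},$$
where $S$ is uniform among the $b\times b$ sign matrices with $\|S\|\le8\sqrt b$. Set $A^*=0$ elsewhere. Then $A^*\in\mathcal A$.

At least half of all sign matrices qualify. Indeed, Hoeffding's inequality over a pair of $1/4$-nets bounds the remaining fraction by $81^be^{-8b}$. Let $\mathbf S$ be the list of all $K=Nb^2\ge db/4$ signs. Each value of $\mathbf S$ has probability at most $2^{N-K}$.

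*The adversary.* Divide each row of each $S$ into chunks of $m$ entries. For the chunk in row $i$ and columns $J$, and for $s\in\{\pm1\}^J$ extended by zeros, let $z(s)=(e_i,s/\sqrt m)/\sqrt2$ in the corresponding block. Then
$$z(s)^\top A^*z(s)=\frac12+\frac{\langle S_{iJ},s\rangle}{16\sqrt{bm}}.$$

For a rank-$k$ learner, let $f(z)=z^\top A_tz$. For a $dk$-bit learner, let $f(z)$ be its mean prediction given its state, after clipping to $[0,1]$. Clipping and averaging can only reduce the expected loss. Define
$$o(s)=8\sqrt{bm}\,\big[f(z(s))-f(z(-s))\big],\qquad \beta_{iJ}=\max_s\big|o(s)-\langle S_{iJ},s\rangle\big|.$$

The adversary picks a uniformly random chunk and a maximizing $s$. It then plays $z(s)$ or $z(-s)$ with equal probability. The relative entropy of this choice from the uniform distribution on all such vectors is $(m-1)\log2\le H$. By the triangle inequality, the conditional expected loss is at least the average over chunks of $\beta_{iJ}/(16\sqrt{bm})$.

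*Decoding.* We next obtain from the learner's state a sign list $\hat{\mathbf S}$ that has at most $\beta_{iJ}$ errors in each chunk. It will lie in a set $\mathcal C_t$ that does not depend on $\mathbf S$ and has size at most $2^{K/4}$.

For a $dk$-bit learner, choose $\hat S_{iJ}\in\{\pm1\}^J$ to minimize $\max_s|o(s)-\langle\hat S_{iJ},s\rangle|$. Then $\|\hat S_{iJ}-S_{iJ}\|_1\le2\beta_{iJ}$, which is the required error bound. The list depends only on the state and on $t$, so it takes at most $2^{dk}\le2^{K/4}$ values.

For a rank-$k$ learner, $o(s)=\langle G_{iJ},s\rangle$, where $G$ is $16\sqrt b$ times the corresponding off-diagonal $b\times b$ block of $A_t$. Hence $\beta_{iJ}=\|G_{iJ}-S_{iJ}\|_1$. Take $\hat S$ to be the sign pattern of $G$, resolving zero entries by a small perturbation of its rank-$k$ factors. Each wrong sign contributes at least 1 to $\beta_{iJ}$.

Warren's theorem [19] states that $p\ge v$ real polynomials of degree at most 2 in $v$ variables take at most $(8ep/v)^v$ patterns of nonzero signs. Apply it to each block with $p=b^2$ and $v=2bk$. Since $b\ge128k$,
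$$\log_2|\mathcal C_t|\le K\cdot\frac{2k}b\log_2\frac{4eb}k\le\frac K4 .$$

*Counting.* A Hamming ball of radius $K/10$ has at most $2^{0.47K}$ points. So the probability that $\mathbf S$ is within distance $K/10$ of $\mathcal C_t$ is at most
$$2^{N-K}\cdot2^{K/4}\cdot2^{0.47K}\le\frac12.$$
Outside this event, the average of $\beta_{iJ}$ is at least $m/10$. The expected loss in every round is therefore at least $\sqrt{m/b}/320$. Moreover,
$$\frac mb\ge\frac12\min\Big\{1,\frac{1+H}{256k}\Big\}.$$
Sum over the rounds, and fix a value of $\mathbf S$ for which the expected total loss is at least its average. □

The proof uses only off-diagonal blocks, so it also covers matrices that are diagonal plus rank $k$. By Jensen's inequality, the same instance forces loss $\Omega(T\min\{1,(1+H)/k\})$ in the setting of Corollary 2.6, although $L_{A^*}=0$.

**Theorem 4.2.** *In the model of Section 2.1, with fixed $T$ and $H$-adaptive adversaries, the following hold.*

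*(a) For $1\le k\le d/512$, the minimax expected regret of rank-$k$ learners is given by (1.1).*

*(b) There are absolute constants $\epsilon_0,C>0$ such that, if $\epsilon\le\epsilon_0$, $(1+H)/\epsilon^2\le d$ and $T\ge Cd/\epsilon^2$, then expected regret $\epsilon T$ requires $\Omega(d(1+H)/\epsilon^2)$ bits of memory and is attainable with $O(d(1+H)\epsilon^{-2}\log T)$ bits.*

*Proof.* For the upper bound in (a), apply Corollary 2.5 with $r=d$ and $\lfloor k/2\rfloor$ vectors. If $k=1$, use the zero metric.

For the lower bound, Theorem 4.1 supplies the term involving $k$. The other term follows from a standard argument. Cycle through $\min\{d,T\}$ coordinate vectors, with absolute loss and independent uniform targets in $\{0,1\}$. Every learner has expected loss at least $T/2$. By Khintchine's inequality, the best diagonal matrix with entries in $\{0,1\}$ has expected loss $T/2-\Omega(\min\{T,\sqrt{dT}\})$. The larger of the two lower bounds has the order of (1.1).

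Part (b) follows from Theorem 4.1 and Proposition 2.7, taking $k$ to be a small and a large constant multiple of $(1+H)/\epsilon^2$, respectively. □

**Conclusions:** A low-dimensional embedding can be trained directly on feedback from its own search results, and still compete with every bounded full-rank metric. In the range of Theorem 4.2, feedback multiplies the required rank by $\Theta(1+H)$, and (2.2) attains this at the cost of a low-rank gradient step. Our guarantees are additive and hold in expectation. Like those of [1], they assume a bound on the operator norm of the comparison metric. We have not optimized the constants or run experiments. We leave open whether, against the same adversaries, relative error is achievable with near-linear memory that is independent of the condition number.
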